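\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hX}{\widehat X}
\newcommand{\pna}{\textsc{PNA}}
\newcommand{\parab}[1]{\medskip\noindent\textbf{#1}\ }

\title{Stream Aggregation at the Cost of Offline Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the working storage needed to estimate per-key totals
from a stream with repeated keys as accurately as the optimal sample of $m$ keys
drawn after exact aggregation. Let $b$ be the number of bits that such a sample
needs per key and total, and let $m\ge b^3$. We give a single-pass order sampling
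algorithm, Priority-Named Aggregation (\pna), that is exactly unbiased, has
nonpositive covariances, and on every stream has total variance no greater than
the offline optimum. With high probability it works in $m(b+O(b^{1/3}))$ bits.
The leading term is optimal, including its constant. When keys dominate the
record length, we prove that the second term is also optimal among all
algorithms: the price of repeated keys is $\Theta(b^{1/3})$ bits per sample. By
contrast, Priority-Based Aggregation, Adaptive Sample and Hold and Unbiased Space
Saving cannot meet the same guarantee without a constant factor more records.
\pna\ uses the priority of an aggregate to decide how much of its key to remember.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Packets in a network, clicks on a site and purchases in a shop arrive as a stream
of keyed items in which each key may recur many times. Write $X_k$ for the total
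weight of key $k$. A sampling summary keeps a few keys together with unbiased
estimates $\hX_k$. The weight of any subpopulation, even one chosen afterwards,
is then estimated by adding up the estimates of its members.

When each key occurs only once, the best accuracy is known and can be reached in
a stream. Let $\OPT_m(X)$ be the least value of $\sum_k\Var\hX_k$ over unbiased
estimators with at most $m$ nonzero entries on average, designed with full
knowledge of $X$. VarOpt attains it with $m$ records \cite{varopt}. Szegedy proved
that Priority Sampling \cite{dlt} is at least as good with $m+1$ records
\cite{szegedy}.

Duffield, Xu, Xia, Ahmed and Yu \cite{pba} set out to carry the benefits of order
sampling over to repeated keys. Their Priority-Based Aggregation (PBA) gives each
cached key one persistent random variable. They prove that it is unbiased and
evaluate its accuracy by experiment. They also distinguish the \emph{final
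storage} of a summary from the scarcer \emph{working storage} used to build it.
This suggests the question that we answer here:
\begin{quote}
How much working storage does it take to aggregate a stream as accurately as if
the exact totals had been available for sampling?
\end{quote}
The difficulty is that a key may be dropped while it is small and later become
large. The offline sample reports such a key exactly, whereas a reservoir has
forgotten its early weight.

\subsection{Contribution and Summary of Results}

Streams are fixed in advance and consist of at most $N$ unit arrivals from a
universe of $U$ keys, with $U,N\ge m$. An item of integer weight $x$ counts as $x$
arrivals. Logarithms are binary, and
\[
w=\log(U/m),\qquad v=\log(N/m),\qquad b=w+v .
\]
Writing down $m$ keys and their totals takes $mb+O(m)$ bits.
Call a single-pass algorithm \emph{$m$-competitive} if, on every such stream,
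\[
\E\hX_k=X_k\ \text{ for all keys }k,\qquad \sum_k\Var\hX_k\le\OPT_m(X).
\]
Its working storage is the state that it carries between arrivals. Let
$S(m,U,N)$ be the least $S$ such that some $m$-competitive algorithm stays within
$S$ bits with probability at least $1-1/m$ on every stream.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that, for all sufficiently large $b$ and all
$m\ge b^3$:
\begin{itemize}
\item[(i)] $mb-b-2\le S(m,U,N)\le mb+O(mb^{1/3})$;
\item[(ii)] if $\log w\le v\le cw^{1/3}$, then $S(m,U,N)=mb+\Theta(mb^{1/3})$.
\end{itemize}
\end{theorem}

For unique keys, VarOpt needs only $mb+O(m)$ bits, so the cube root is the price
of repetition. The theorem rests on the following contributions.

\begin{trivlist}
\item \textsl{Estimation Accuracy.} For a parameter $K$, \pna\ stores the keys of
at most $m+O(m/K^2)$ aggregates. It is exactly unbiased, has nonpositive
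covariances, and never has total variance above $\OPT_m(X)$. This is a counterpart
of Szegedy's theorem for unaggregated streams.
\item \textsl{Working Storage.} \pna\ also maintains $O(Km)$ anonymous aggregates,
at an average cost of $O(1)$ bits each. The overhead per sample is
$O(K+b/K^2)$ bits, up to a logarithmic term, and is least at $K\approx b^{1/3}$.
\item \textsl{Lower Bounds.} The same balance is forced on every algorithm,
including those that use sketches, report dense or negative estimates, or have
free access to a random oracle. Separately, we show that the established unbiased
reservoir algorithms need at least $18m/17-1$ records.
\end{trivlist}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:pna} describes
\pna\ and states its statistical properties. Section~\ref{sec:storage} specifies
what is stored, and Section~\ref{sec:lower} states the lower bounds.
Section~\ref{sec:conclude} concludes, and all proofs are in
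Section~\ref{sec:proofs}.

\section{Related Work}\label{sec:related}

Counting Samples \cite{gm} and Sample and Hold \cite{ev} admit keys at random and
then count them exactly. Cohen \cite{cohen} proves variance bounds for adaptive
versions and extends them to frequency caps. Cohen, Duffield, Kaplan, Lund and
Thorup \cite{unagg} apply VarOpt repeatedly to unaggregated data. They prove that
in their setting no scheme is variance optimal at equal size, and
\cite[Section 7.4]{varopt} describes the resulting method as a heuristic. Ting's
Unbiased Space Saving \cite{ting} relabels counters at random and behaves
like an optimal sample on i.i.d.\ streams. Sketches can produce weighted samples
without replacement, with space overheads that are at least constant factors
\cite{cpw}. For optimal unbiased sparsification of a known vector, see also
\cite{barnes}. We know of no earlier algorithm that matches the offline variance
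on every unaggregated stream in $1+o(1)$ times the offline space, and of no
earlier bound on the second-order term.

The closest work in technique is that of Bhattacharyya, Dey and Woodruff
\cite{bdw}. They obtain space bounds for $\ell_1$ heavy hitters that are optimal
up to constant factors, by counting under short hashes and keeping few full
identifiers. We borrow that division. Their guarantee is an additive error with
constant probability, rather than unbiasedness and a variance bound. The idea of
recovering a bit by making its key heavy, which we use in our lower bound, is the
standard reduction recalled in their paper.

Several other ingredients have precedents. Random relabeling is from \cite{ting},
and deciding in advance when a sample will be replaced goes back to Vitter
\cite{vitter}. Our estimator and the threshold substitution used to analyze it
are those of Priority Sampling \cite{dlt}. Probabilistic increments are due to
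Morris \cite{morris} and are combined with fingerprints in \cite{additive}.
Variable-length counters appear in, for example, \cite{sublime}, and
variable-length fingerprints in filters \cite{psw,broom}. What is new in \pna\ is
to tie the fingerprint length to the priority, so that collisions cause no bias
and affect the variance only at second order.

\section{Priority-Named Aggregation}\label{sec:pna}

\subsection{Preliminaries on Optimal Sampling}

An unbiased estimate that is nonzero with probability $p_k$ has second moment at
least $X_k^2/p_k$, and inverse probability weighting attains this. Hence
\[
\OPT_m(X)=\min\Big\{\sum_{k:X_k>0}X_k^2(1/p_k-1):\ 0<p_k\le1,\ \sum_kp_k\le m\Big\}.
\]
For $x,\rho>0$, the function $x^2/p+\rho^2p$ is minimized on $(0,1]$ at
$p=\min\{1,x/\rho\}$. Summing over keys gives, for any $p_k\in(0,1]$,
\begin{equation}\label{eq:dual}
\sum_kx_k\max\{x_k,\rho\}+\rho^2\Big(\sum_k\min\{1,x_k/\rho\}-\sum_kp_k\Big)
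\le\sum_k\frac{x_k^2}{p_k}.
\end{equation}

\subsection{Algorithm Description}

Let $C\ge32$ be a sufficiently large absolute integer constant. Take integers
$K\ge C$ and $m\ge K^8$, and put
\[
q=\lceil m/K^2\rceil,\quad M=m+Cq\le 2m,\quad L=Km,\quad
\lambda=\lceil\log L\rceil,\quad d=\lceil\log U\rceil .
\]
Regard keys as elements of $\mathrm{GF}(2^d)$, and let $h$ be multiplication by a
uniformly random nonzero element. For distinct keys $j,k$ and real $t\ge0$, the
strings $h(j)$ and $h(k)$ share a prefix of length at least $\min\{d,t\}$ with
probability at most $2^{-t}$.

\parab{Scale and grid.} The algorithm keeps a \emph{scale} $\sigma$, which is a
power of two. A number $y\ge\sigma$ has \emph{level} and \emph{depth}
\[
i(y)=\lfloor\log(y/\sigma)\rfloor,\qquad D(y)=\min\{d,\ \lambda+12\,i(y)\}.
\]
The \emph{grid} $G_\sigma$ consists of the $y\ge\sigma$ that are multiples of
$4^{-i(y)}\sigma$. It has $8^i$ points at level $i$, contains every power of two
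from $\sigma$ on, is closed under doubling, and contains $G_{2\sigma}$. Let $y^+$
be the least \emph{integer} grid point above $y$. Thus $0^+=\max\{1,\sigma\}$, and
for an integer grid point $y$ we have
$y^+=y+\max\{1,4^{-i(y)}\sigma\}\le2y$.

\parab{Counters.} A counter has a \emph{label}, which is a key; a \emph{weight}
$y$, which is an integer grid point; and a real \emph{priority} $r\ge y$. Its
\emph{cell} is the set of $d$-bit strings that share their first $D(y)$ bits with
the hash of its label. Between arrivals the cells are disjoint, so labels are
distinct. We first describe the algorithm as though labels and priorities were
stored in full. Section~\ref{sec:storage} shows that little of either is needed.

Initially there are no counters, and both $\sigma$ and a \emph{threshold} $\tau$
equal $2^{-d}$. An arrival of key $k$ is processed as follows.
\begin{enumerate}
\item Find the counter whose cell contains $h(k)$. If there is none, use a
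provisional counter with $y=r=0$.
\item With probability $1/(y^+-y)$, set $y\gets y^+$. If now $r<y$, make $k$ the
label and set $r\gets y/u$, for a fresh $u$ uniform on $(0,1]$. Discard a
provisional counter whose weight is still $0$.
\item \textsc{Separate}.
\item While the total weight outside the $M-q$ heaviest counters exceeds
$L\sigma$: double $\sigma$, \textsc{Round} every counter, and \textsc{Separate}.
\item Raise $\tau$ to the least grid point $s\ge\tau$ such that at most $M$
counters have $r\ge s$.
\end{enumerate}
The two subroutines are these.
\begin{description}
\item[\textsc{Separate}.] While the cell of some counter contains (or equals) the
cell of another, choose such a counter uniformly at random and \emph{toss} it: if
$r\ge2y$, set $y\gets2y$; otherwise delete it.
\item[\textsc{Round}.] Let $\alpha\le y<\beta$ be consecutive points of
$G_\sigma\cup\{0\}$, and write $y=(1-\gamma)\alpha+\gamma\beta$. If $r\ge\beta$,
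set $y\gets\beta$ with probability $\gamma\beta/y$. In every other case set
$y\gets\alpha$. Delete the counter if $y=0$.
\end{description}
Rounding keeps weights integral, since an integer can miss the grid only between
two integer points of $G_\sigma\cup\{0\}$.

A counter is \emph{named} if $r\ge\tau$. The estimate is
\[
\hX_k=\begin{cases}\max\{y,\tau\}&\text{if $k$ labels a named counter of weight $y$,}\\
0&\text{otherwise.}\end{cases}
\]

\subsection{Unbiased Estimation and Variance}

\begin{theorem}\label{thm:unbiased}
On every stream, \pna\ reports at most $M$ nonzero estimates,
$\E\hX_k=X_k$ for all $k$, and $\Cov(\hX_j,\hX_k)\le0$ for $j\ne k$.
\end{theorem}

\begin{theorem}\label{thm:variance}
On every stream, \pna\ satisfies $\sum_k\Var\hX_k\le\OPT_m(X)$.
\end{theorem}

Both theorems apply at any query time. By the first, the variance of a
subpopulation estimate is at most the sum of the variances of its members.

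The idea behind Theorem~\ref{thm:variance} is as follows. If the offline threshold
is $z$, the scale stays at $O(z/K)$. Small counters have short fingerprints and
collide often, but these collisions move only $O(\sigma)$ weight. As a counter
grows, its cell shrinks and its arithmetic becomes finer. A large key therefore
accumulates variance $O(\sigma^2)$ over its whole life. For small keys the noise is
absorbed by the final sampling, whose second moment is linear in weights below the
threshold. The total loss is $O(mz^2/K^2)$, and each extra named counter recovers
$z^2$. \textsc{Separate} prevents a large key from leaving behind a second, small
counter, whose sampling would cost $\sigma z$ instead of $\sigma^2$.

\section{Data Management and Storage Costs}\label{sec:storage}

The priority of a counter decides whether its label is sampled. It is also the
weight at which that label will be replaced. So it tells us in advance how many
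bits of the label can ever be needed.

\parab{Unnamed counters.} We store the first $D(r)$ bits of the hashed label, the
weight, and the grid interval that contains $r$. This suffices. Steps 1--4 use a
label only through $D(y)\le D(r)$ hash bits, and the algorithm uses a priority
only in comparisons with grid points. Since $\sigma$ and $\tau$ never decrease,
more information about the label is needed only when a new priority is drawn. At
that moment the label is the arriving key, which is available in full.

\parab{Named counters.} We store the key, the weight, and one bit saying whether
$r$ is below the next grid point $y'$ after $y$. If it is, the grid interval of $r$
is known. If it is not, we defer the choice of $r$. Every successful comparison so
far was with a point that is now at most $x=\max\{\tau,y'\}$, so all that is known
is $r\ge x$. A later comparison with $s\ge x$ is decided by a coin of bias $x/s$.
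In Step 5 we advance $\tau$ one grid point at a time, so the grid interval of $r$
is known when a counter loses its name. Deferring these choices does not change
the distribution of the output.

\begin{theorem}\label{thm:space}
With probability at least $1-N2^{-\Omega(m/K^2)}$, the state of \pna\ never
exceeds
\[
Mb+O\big(Km+m\log(2+v)+\log U\big)\quad\text{bits.}
\]
\end{theorem}

This counts the hash function. All other random bits are used once and discarded.
Theorems~\ref{thm:unbiased} and \ref{thm:variance} are not conditional on the
event in Theorem~\ref{thm:space}.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $w$ be sufficiently large, $m\ge w^3$ and $N\ge8m\lceil w^{1/3}\rceil$. Then
$S(m,U,N)\ge mw+\Omega(mw^{1/3})$. This holds even if the algorithm has free
access to an unlimited random tape.
\end{theorem}

The proof presents a dilemma. After seeing $Km$ small keys, an algorithm must
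already be able to name $m$ of them, in case the stream ends. If it also remembers
their weights reasonably well, it pays $\Omega(Km)$ further bits. If it does not,
some of those keys become heavy and carry excess variance. To compensate, it must
then name $\Omega(m/K^2)$ further keys, at about $w$ bits each.

The next result shows that the usual design cannot reach the leading term.

\begin{theorem}\label{thm:reservoir}
Suppose that an algorithm reports at most $M$ nonzero estimates, and that the
variance of each estimate is nondecreasing along every stream. If it is
$m$-competitive for all $U$ and $N$, then $M\ge18m/17-1$.
\end{theorem}

The variance is nondecreasing whenever the estimation error is a martingale. This
covers PBA, by the proof of Theorem 1 in \cite{pba}. By \cite[Theorem 2]{ting} it
also covers every algorithm that alternates exact increments with unbiased
reductions, including Adaptive Sample and Hold, Unbiased Space Saving and repeated
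VarOpt. \pna\ escapes because the variance of a key can fall as that key grows.

\section{Conclusions}\label{sec:conclude}

Aggregating on the fly costs asymptotically nothing beyond the offline sample, and
for long keys its second-order cost is a cube root of the key length per sample.
The result is asymptotic, and we have not optimized constants. Three matters
remain open. Our storage bound holds with overwhelming probability rather than
with certainty. We bound the state between arrivals and do not give fast
operations on its compressed encoding. Finally, the second-order term is shown to
be tight only in the range of Theorem~\ref{thm:main}(ii), although the leading
term is tight for all stream lengths.

\section{Proofs of the Theorems}\label{sec:proofs}

Fix a stream ending at the query time. Constants in $O(\cdot)$ do not depend on
$C$. We write $e_j$ for the $j$th elementary symmetric polynomial.

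\subsection{The Process of Weights}

Divide the execution into \emph{moves}: Steps 1--2 for one arrival, the choice of a
counter to toss, one toss, one doubling of $\sigma$, or the rounding of one
counter. The \emph{history} consists of $h$ and, for each move, the counter
involved, its new weight, and whether it drew a new priority. The history
determines the labels, weights, cells and scale. It does not include the
priorities or $\tau$. Note that Steps 1--4 never consult $\tau$.

\begin{lemma}\label{lem:law}
Given the history, all priorities drawn so far are independent, and a counter of
weight $y$ has $\Pr[r\ge s]=y/s$ for every grid point $s\ge y$.
\end{lemma}

\begin{proof}
Use induction on moves. The counter involved is chosen from the history and fresh
coins. The outcome depends only on its own priority and fresh coins, so
independence is preserved. A new priority has the stated law. Conditioning on
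$r\ge y^+$ or on $r\ge2y$ gives the stated law for the new weight. Doubling
$\sigma$ only removes grid points. For rounding and a grid point $s\ge\beta$,
\[
\Pr[\text{up},\,r\ge s]=\frac{\gamma\beta}{s},\qquad
\Pr[\text{down},\,r\ge s]=\frac{y-\gamma\beta}{s}=\frac{(1-\gamma)\alpha}{s}.
\]
Taking $s=\beta$ gives $\Pr[\text{up}]=\gamma$, and both conditional laws follow.
\end{proof}

Let $Y_k$ be the weight of the counter labeled $k$, or $0$ if there is none. By
Lemma~\ref{lem:law}, the moves that can change $Y_k$ are as follows, where $y$ is
the weight of the counter involved.
\begin{itemize}
\item[(a)] Key $k$ arrives at its own counter. Then $Y_k$ becomes $y^+$ with
probability $1/(y^+-y)$. The conditional variance is $y^+-y-1$.
\item[(b)] Key $k$ arrives at another key's counter or at a provisional one. Then
$Y_k$ goes from $0$ to $y^+$ with probability $1/y^+$.
\item[(c)] Another key arrives at the counter of $k$. With probability $1/y^+$
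there is a \emph{takeover} and $Y_k$ becomes $0$. With probability
$y/(y^+(y^+-y))$ it becomes $y^+$. The conditional variance is $y$.
\item[(d)] The counter of $k$ is tossed. Then $Y_k$ becomes $2y$ or $0$ with equal
probability.
\item[(e)] The counter of $k$ is rounded. The mean of $Y_k$ is preserved, and
$\beta-\alpha\le\sigma$.
\end{itemize}
Let $Z_k$ be $Y_k$ plus the number of arrivals of $k$ still to come. It starts at
$X_k$ and ends at the final value of $Y_k$.

\begin{lemma}\label{lem:mart}
For each fixed $h$, every $Z_k$ is a nonnegative martingale, and every product of
the $Z_k$ over distinct keys is a supermartingale.
\end{lemma}

\begin{proof}
The mean change in $Y_k$ is $1$ in (a) and (b), and $0$ otherwise. Two of the
processes can change together only when a key $j$ arrives at the counter of
$k\ne j$. In that move
$\E[\Delta Z_j\Delta Z_k]=\E[\Delta Y_j\Delta Y_k]=-y<0$.
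\end{proof}

If the stream has at most $M-q$ distinct keys, then $\sigma$ and $\tau$ never
change, every cell is a single point, and $\hX=X$. So in the proofs of
Theorems~\ref{thm:unbiased} and \ref{thm:variance} we assume that it has more. Put
$m'=M-3q$, and define $z>1$ and related quantities by
\[
\sum_k\min\{1,X_k/z\}=m',\qquad s_0=\frac{4z}{K},\qquad
\pi_k=\min\{1,4X_k/z\}.
\]
Then $\sum_k\pi_k\le8m$. Also $s_0>2^{-d}$, since $U>K$. Let $A_k$ be the event
that $Z_k\ge z/4$ at some time, and let $\sigma_\infty$ be the supremum of the
scale.

\begin{lemma}\label{lem:max}
For each fixed $h$, all keys $j\ne k$, all $\theta>0$ and all $s\ge s_0$,
\begin{align*}
\Pr[A_k]&\le\pi_k,&
\Pr[A_k,\ Z_j\ge\theta\text{ at some time}]&\le2\pi_k\min\{1,X_j/\theta\},\\
\Pr[\sigma_\infty>s]&\le(s_0/s)^{12},&
\Pr[A_k,\ \sigma_\infty>s]&\le2\pi_k(s_0/s)^{12}.
\end{align*}
\end{lemma}

\begin{proof}
Suppose that $P$, $Q$ and $PQ$ are nonnegative supermartingales. Let $t_P$ and
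$t_Q$ be the first times at which $P\ge x$ and $Q\ge x'$. The maximal inequality
and optional stopping give
\[
\Pr[t_P\le t_Q<\infty]\le\frac{\E[Q(t_P);\,t_P<\infty]}{x'}\le\frac{P(0)Q(0)}{xx'} .
\]
By symmetry and the maximal inequality for each process alone, both times are
finite with probability at most $2\min\{1,P(0)/x\}\min\{1,Q(0)/x'\}$. This gives
the first line.

For the second line, let $I=\{j\ne k:X_j<z\}$ and $Q=12!\,e_{12}(Z_j:j\in I)$. Then
$Q(0)\le(m'z)^{12}\le(2mz)^{12}$. If $\sigma_\infty>s$, then at some time the weight
outside the $M-q$ heaviest counters exceeds $Ls/2$. At most $m'$ keys have
$X_j\ge z$, and $m'+12\le M-q$. So at that time the sum of $Y_j$ over $I$ exceeds
$Ls/2$ even after any 11 keys are removed. Expanding $Q$ as a sum over ordered
tuples gives $Q\ge(Ls/2)^{12}$. Now apply the same inequalities to $Z_k$ and $Q$.
\end{proof}

In particular, $\sigma_\infty$ is almost surely finite. At each scale a counter is
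tossed at most $d$ times, so the algorithm terminates almost surely. A toss
produces a weight below $2^{d+1}\sigma$, an arrival adds at most
$\max\{1,\sigma\}$, and all roundings together add at most $2\sigma_\infty$. Hence
$\sup Z_k\le c_{d,N}(1+\sigma_\infty)$ for a constant $c_{d,N}$, and $Z_k$ is
bounded in $L^2$. The final weights therefore satisfy
\begin{equation}\label{eq:Y}
\E Y_k=X_k,\qquad \E\prod_{k\in I}Y_k\le\prod_{k\in I}X_k\quad\text{for every set $I$ of keys.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:unbiased}]
Step 5 leaves at most $M$ named counters. Condition on the final history, and let
$k$ label a counter with priority $r$. Let $\tau_k$ be the final threshold obtained
by replaying Step 5 throughout the history, with this one priority replaced by
$\infty$. The two runs see the same counts at all points up to $r$, and both
thresholds are nondecreasing. So $r\ge\tau$ if and only if $r\ge\tau_k$, and in
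that case $\tau=\tau_k$.

By Lemma~\ref{lem:law}, given also all other priorities,
\begin{equation}\label{eq:sub}
\hX_k=\max\{Y_k,\tau_k\}\ \text{ with probability }\min\{1,Y_k/\tau_k\},
\quad\text{and otherwise }\hX_k=0 .
\end{equation}
Thus $\hX_k$ has conditional mean $Y_k$. Replacing two priorities by $\infty$ shows
in the same way that $\hX_j\hX_k$ has conditional mean $Y_jY_k$. Now apply
\eqref{eq:Y}.
\end{proof}

\subsection{Collisions and Rounding}

Fix a key $k$. A power of two $\theta$ is \emph{contested} at a given time if
$\theta\le\sigma$, or if some $j\ne k$ has $Y_j\ge\theta$ and $h(j),h(k)$ agree on
their first $D(\theta)$ bits. Let $\Theta$ be the largest value contested so far,
and $\Theta_\infty$ its final value. Always $\Theta\ge\sigma$.

\begin{equation}\label{eq:low}
\text{In moves of type (b) and (d), $y<2\Theta$.}
\end{equation}
This is trivial for a provisional counter. Otherwise let $\theta$ be the largest
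power of two not exceeding $y$. In (b), the label of the counter shows that
$\theta$ is contested. In (d), the cell of $k$ contains the cell of some $j\ne k$.
Then $D(Y_j)\ge D(y)$, and $D(y)<d$ because $h$ is injective. So $i(Y_j)\ge i(y)$,
and again $\theta$ is contested.

\begin{lemma}\label{lem:qv}
For any stopping time $t_0$, the sum of the conditional variances of the increments
of $Z_k$ after $t_0$ has expectation at most
$35\,\E[\Theta_\infty^2;\,t_0<\infty]$.
\end{lemma}

\begin{proof}
We divide the moves after $t_0$ into three classes.

\emph{Roundings.} There is at most one for each scale, with variance at most
$\sigma^2/4$. Their total is at most $\Theta_\infty^2$.

\emph{High collisions.} These are the moves of type (c) with $y\ge2\Theta$. Let
$\theta$ be the largest power of two not exceeding $y$, so that
$\theta\ge2\Theta$. The variance $y$ equals $yy^+\le8\theta^2$ times the
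probability of a takeover. A takeover makes $\theta$ contested, so it occurs at most
once for each $\theta$. The expected total for this class is therefore at most
$8\cdot\frac43\,\E[\Theta_\infty^2;\,t_0<\infty]$.

\emph{All other moves.} Split time into phases according to the value $\theta$ of
$\Theta$ before the move. In phase $\theta$, use the continuous potential $g$ with
$g(y)=y^2$ on $[0,4\theta]$ and slope $4^{-i}\theta$ on
$[2^i\theta,2^{i+1}\theta]$ for $i\ge2$. It is increasing and lies between $0$ and
$17\theta^2$. We claim that in each move of this class, $\E\Delta g(Y_k)$ is at
least the conditional variance.

A deterministic move satisfies the claim, since it does not decrease $Y_k$. This
includes the creation of a counter when $\sigma\le1$. Next consider the remaining
moves of type (b), (c) and (d), and those of type (a) with $y<4\theta$. By
\eqref{eq:low} and $y^+\le2y$, and because $4\theta$ is a grid point, $Y_k$ lies in
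$[0,4\theta]$ both before and after the move. There $g(y)=y^2$, and
$\E\Delta Y_k\ge0$, which gives the claim. Finally, in a move of type (a) with
$y\in[2^i\theta,2^{i+1}\theta)$ and $i\ge2$, $\E\Delta g$ equals the slope
$4^{-i}\theta$. Since $\sigma\le\theta$, this is at least the grid spacing at $y$,
and hence at least the variance.

In a rounding, $\E\Delta g\ge0$, because $g$ is convex between consecutive points
of $G_\sigma\cup\{0\}$. In a high collision, $g$ decreases only on a takeover, which
ends the phase. Freeze the potential just before such a takeover. The potential
minus the accumulated variance of this class is then a submartingale throughout the
phase. So, given that the phase occurs, its expected contribution is at most
$17\theta^2$. Summing over phases gives at most
$17\cdot\frac43\,\E[\Theta_\infty^2;\,t_0<\infty]$.

The three classes total at most $35\,\E[\Theta_\infty^2;\,t_0<\infty]$.
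\end{proof}

Let $\Gamma(x)$ be the total number of tosses of counters of weight at least $x$.

\begin{lemma}\label{lem:moments}
The final weights and the tosses satisfy:
\begin{itemize}
\item[(i)] $\Var Y_k=O(s_0^2)$ if $X_k\ge z/4$;
\item[(ii)] $\E[Y_k^2;\,Y_k>z]=O(\pi_ks_0^2)$ if $X_k<z/4$;
\item[(iii)] $\E\,\Gamma(x)=O(m(s_0/x)^6)$ for $x\ge z/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\theta>s_0$ be a power of two and put $s=\sqrt{s_0\theta}<\theta$. Suppose that
$\Theta_\infty\ge\theta$ and $\sigma_\infty\le s$. Then some $j\ne k$ has
$Z_j\ge\theta$ at some time, and $h(j),h(k)$ share at least
$\min\{d,\lambda+12\log(\theta/s)\}$ bits. For each $j$, this agreement has
probability at most $(s_0/\theta)^6/L$. Moreover,
\[
\sum_j\min\{1,X_j/\theta\}\le m'\max\{1,z/\theta\}\le L .
\]
Lemma~\ref{lem:max} holds for every $h$, so a union bound gives
\[
\Pr[A_k,\ \Theta_\infty\ge\theta]\le2\pi_k(s_0/s)^{12}+2\pi_k(s_0/\theta)^6
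=4\pi_k(s_0/\theta)^6 .
\]
Summing over $\theta$, and using $\Pr[A_k]\le\pi_k$, we obtain for $x\ge s_0$
\begin{equation}\label{eq:theta}
\E[\Theta_\infty^2;\,A_k]=O(\pi_ks_0^2),\qquad
\E[\Theta_\infty^2;\,A_k,\ \Theta_\infty>x]=O\big(\pi_kx^2(s_0/x)^6\big).
\end{equation}

For (i), $A_k$ is certain. Apply Lemma~\ref{lem:qv} with $t_0=0$.

For (ii), we may assume $1\le X_k<z/4$. Let $t_0$ be the first time that
$Z_k\ge z/4$. By (a)--(e) and \eqref{eq:low}, every upward jump of $Z_k$ is at most
$\max\{1,4\Theta_\infty\}$. Hence $Z_k(t_0)\le z/2+4\Theta_\infty$. If the final
weight exceeds $z$, then $t_0<\infty$ and
\[
Y_k\le2(Y_k-z/2)\le8\Theta_\infty+2|Y_k-Z_k(t_0)| .
\]
Square this and apply Lemma~\ref{lem:qv} and \eqref{eq:theta}.

For (iii), let $t_0$ be the time just before the first toss of the counter of $k$
at a weight of at least $x$. If $t_0<\infty$, then $A_k$ holds, and
$\Theta_\infty>x/2\ge s_0$ by \eqref{eq:low} and $K\ge32$. Each such toss has
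conditional variance at least $x^2$. By Lemma~\ref{lem:qv} and \eqref{eq:theta},
their expected number is $O(\pi_k(s_0/x)^6)$. Sum over $k$.
\end{proof}

\subsection{Comparison with the Offline Optimum}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
All weights below are final. Let $\rho_0$ be the least number that is at least
$z/2$ and satisfies $\sum_k\min\{1,Y_k/\rho_0\}\le M-2q$. Let $\rho$ be the least
point of the final grid that is at least $\rho_0$. Both are determined by the
history. Note that $ms_0^2=O(qz^2)$.

\emph{(i) The threshold rarely exceeds $\rho$.} Let $s$ be a point of the final
grid, and hence of every earlier grid. Let $R(s)$ count the final counters with
$r\ge s$. If $\tau>s$, then at some time more than $M$ counters had $r\ge s$. The
priority of a counter never decreases. Rounding deletes only counters with
$r<\sigma\le s$, and a toss deletes only a counter with $r<2y$. Therefore
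\begin{equation}\label{eq:count}
\tau>s\quad\Longrightarrow\quad R(s)>M-q\ \text{ or }\ \Gamma(s/2)>q .
\end{equation}
Given the history, $R(\rho)$ is a sum of independent indicators with mean at most
$M-2q$. Chebyshev's inequality and Lemma~\ref{lem:moments}(iii) give
\[
\Pr[\tau>\rho]\le M/q^2+\E\,\Gamma(z/4)/q=O(K^{-4}),
\]
where we used $m\ge K^8$.

We also need a tail bound. Let $s\ge3z$ be a power of two. Let $n_0$ be the number
of keys with $X_k\ge z$, so that the other keys have total weight $(m'-n_0)z$. If
$R(s)>M-q$, then at least $n_1=m'-n_0+2q\ge12$ of those other keys have $r\ge s$.
By Lemma~\ref{lem:law} and \eqref{eq:Y},
\[
\Pr[\sigma_\infty\le s,\ R(s)>M-q]\le\frac{((m'-n_0)z/s)^{n_1}}{n_1!}\le(ez/s)^{12}.
\]
Together with \eqref{eq:count}, Lemma~\ref{lem:max} and
Lemma~\ref{lem:moments}(iii), this gives $\Pr[\tau>s]=O((z/s)^6)$. Hence
$\E\tau^4=O(z^4)$, and by Cauchy--Schwarz
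\begin{equation}\label{eq:tau}
\E[\tau^2;\,\tau>\rho]=O(z^2/K^2).
\end{equation}

\emph{(ii) Reduction to the threshold $\rho_0$.} By \eqref{eq:sub},
\[
\E\hX_k^2=\E\,Y_k\max\{Y_k,\tau_k\}
\le\E\,Y_k\max\{Y_k,\rho\}+\E[Y_k\tau_k;\ \tau_k>\max\{Y_k,\rho\}].
\]
Again by \eqref{eq:sub}, the last term is at most
$\E[\tau^2;\ k\text{ is named},\ \tau>\rho]$. At most $M$ keys are named, so by
\eqref{eq:tau} these terms sum to $O(qz^2)$.

The grid spacing gives $\rho(\rho-\rho_0)\le2\sigma_\infty^2$, and the choice of
$\rho$ gives $\sum_{Y_k<\rho}Y_k\le M\rho$. So replacing $\rho$ by $\rho_0$ changes
$\sum_kY_k\max\{Y_k,\rho\}$ by at most $2M\sigma_\infty^2$. This has expectation
$O(qz^2)$ by Lemma~\ref{lem:max}. Thus
\begin{equation}\label{eq:reduce}
\sum_k\E\hX_k^2\le\E\sum_kY_k\max\{Y_k,\rho_0\}+O(qz^2).
\end{equation}

\emph{(iii) A feasible sampling design.} Let $H=\{k:X_k\ge z/4\}$, and let
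$\Lambda$ contain the remaining keys. Write $X_\Lambda$ and $Y_\Lambda$ for sums
over $\Lambda$. Put $\eta=X_\Lambda/z$ and $z'=\max\{z,\,Y_\Lambda/(\eta+q)\}$, and
define
\[
p_k=\begin{cases}\min\{1,\ X_k/z,\ 2Y_k/z\}&k\in H,\\ \min\{1,\ Y_k/z'\}&k\in\Lambda.\end{cases}
\]
Then $\sum_kp_k\le(m'-\eta)+(\eta+q)=M-2q$, and $p_k\le\min\{1,2Y_k/z\}$ for all
$k$. Omitting keys with $Y_k=0$, we have
\begin{equation}\label{eq:design}
\sum_kY_k\max\{Y_k,\rho_0\}\le\sum_kY_k^2/p_k .
\end{equation}
If $\rho_0=z/2$, this holds term by term. Otherwise the constraint defining
$\rho_0$ is tight, and it follows from \eqref{eq:dual}.

For $k\in H$, put $p_k^*=\min\{1,X_k/z\}\ge1/4$. If $p_k<p_k^*$, then $Y_k<X_k/2$,
and so $Y_k^2/p_k=Y_kz/2\le X_k^2\le4(Y_k-X_k)^2$. In either case
$Y_k^2/p_k\le Y_k^2/p_k^*+4(Y_k-X_k)^2$. By Lemma~\ref{lem:moments}(i) and
$|H|\le8m$,
\begin{equation}\label{eq:H}
\E\sum_{k\in H}\frac{Y_k^2}{p_k}\le\sum_{k\in H}\Big(\frac{X_k^2}{p_k^*}+8\Var Y_k\Big)
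=\sum_{k\in H}X_k\max\{X_k,z\}+O(qz^2).
\end{equation}

For $k\in\Lambda$, we have $Y_k^2/p_k\le z'Y_k+Y_k^2\mathbf 1\{Y_k>z\}$. By
Lemma~\ref{lem:moments}(ii), the second terms have total expectation $O(qz^2)$. For
the first terms, put $\Delta=Y_\Lambda-X_\Lambda$ and $x=\max\{0,\Delta-qz\}$. Then
\[
z'Y_\Lambda=zY_\Lambda+zx+\frac{x^2}{\eta+q}\le zY_\Lambda+\frac{5\Delta^2}{4q}.
\]
By \eqref{eq:Y} and Lemma~\ref{lem:moments}(ii),
\[
\E\Delta^2\le\sum_{k\in\Lambda}\E Y_k^2\le zX_\Lambda+O(qz^2)=O(mz^2).
\]
Since $m/q\le K^2\le q$, it follows that
\begin{equation}\label{eq:Lambda}
\E\sum_{k\in\Lambda}\frac{Y_k^2}{p_k}\le zX_\Lambda+O(qz^2)
=\sum_{k\in\Lambda}X_k\max\{X_k,z\}+O(qz^2).
\end{equation}

\emph{(iv) Paying for the loss.} Combine \eqref{eq:reduce}--\eqref{eq:Lambda}. Then
apply \eqref{eq:dual} to $X$, with threshold $z$ and the optimal probabilities for
sample size $m$:
\[
\sum_k\E\hX_k^2\le\sum_kX_k\max\{X_k,z\}+O(qz^2)
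\le\OPT_m(X)+\sum_kX_k^2-(m'-m)z^2+O(qz^2).
\]
Here $m'-m=(C-3)q$, and the implied constant does not depend on $C$. Choosing $C$
large enough completes the proof.
\end{proof}

\subsection{Storage}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
Consider the state after an arrival. Call a counter \emph{small} if it is not among
the $M-q$ heaviest, with ties broken by the history. The small counters have total
weight at most $L\sigma$, so there are at most $L$ of them. Condition on the
history.

By Lemma~\ref{lem:law}, a counter of weight $y\ge\sigma$ satisfies
\[
\E\,2^{i(r)/2}\le\sum_{j\ge0}2^{j/2}\frac{y}{2^j\sigma}\le\frac{4y}{\sigma}\le4^{y/\sigma}.
\]
By independence and Markov's inequality, the sum of $i(r)$ over small counters
exceeds $6L$ with probability at most $2^{-L}$.

Next let $s$ be the least power of two with $s\ge4L\sigma/q$. Then $s<8K^3\sigma$.
The expected number of small counters with $r\ge s$ is at most $q/4$, so there are
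$q$ or more with probability at most $(e/4)^q$.

Exclude both events after every arrival. Then at most $M$ counters have $r\ge s$.
Since $s$ never decreases, induction gives $\tau\le s$ throughout. Every unnamed
counter therefore has $i(r)=O(\log K)$, and the sum of $1+i(r)$ over unnamed
counters is $O(L+M\log K)=O(Km)$.

List the unnamed counters in order of hash prefix. Their first
$\min\{\lambda,d\}$ bits form a sorted list of $O(L)$ values in a range of size at
most $2L$. This takes $O(L)$ bits if the gaps are written in unary. The rest of the
prefix, the weight and the grid interval of $r$ take $O(1+i(r))$ bits per counter
in a self-delimiting code. So the unnamed counters take $O(Km)$ bits in all.

The keys of the $j\le M$ named counters take $\log\binom Uj+O(m)\le Mw+O(m)$ bits.
By Lemma~\ref{lem:mart} and the maximal inequality, except with probability
$M2^{-M}$ we have $e_j(Z)\le2^MN^j/j!$ at all times and for all $j\le M$. The named
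weights then satisfy
\[
\sum\log y\le M+j\log(eN/j)\le Mv+O(m).
\]
An Elias code \cite{elias} uses $\log y+O(\log(2+\log y))$ bits for each. By
concavity their total is $Mv+O(m\log(2+v))$. On the same event
$\sigma\le2^{M+1}N$, and $\tau$ has level $O(\log K)$, so both fit within the stated
error term. The hash function takes $d$ bits.
\end{proof}

\subsection{Lower Bounds}

We use the following observation. Suppose that the input is random, takes at most
$T$ values, and that the state exceeds $S$ bits with probability at most $1/m$.
Conditioning on whether it does, and on the random tape, gives
\begin{equation}\label{eq:info}
I(\text{input};\text{state})\le(S+2)\ln2+(\ln T)/m .
\end{equation}
Mutual information is measured in nats and is always conditional on the tape.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $K=\lceil w^{1/3}\rceil$, $n=Km$ and $\ell=\lfloor m/2\rfloor$. Take $n$
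disjoint blocks of $B=\lfloor U/n\rfloor$ keys each, so that
$\ln B=w\ln2-O(\log w)$. Independently for each block $i$, choose a uniform key
$\kappa_i$ in it and a uniform $\xi_i\in\{1,2\}$.

The \emph{first stream} presents each $\kappa_i$ exactly $\xi_i$ times. The
\emph{second stream} extends it: choose a uniform set $J$ of $\ell$ blocks, and
present $\kappa_i$ another $12K$ times for each $i\in J$. Its length is at most
$8Km$. For the second stream we also condition on $J$. By \eqref{eq:info} and
$m\ge w^3$, the state at the end of either stream has information at most
$S\ln2+O(m)$ about $(\kappa,\xi)$.

\emph{(i) The cost of naming keys.} For either state, let $\mu_i$ be the posterior
distribution of $\kappa_i$. For a set $I$ of blocks, possibly depending on $J$, put
\[
c(I)=\E\sum_{i\in I}\|\mu_i\|_2^2,\qquad
F(I)=\E\sum_{i\in I}\ \sum_{k\in\text{block }i}\hX_k^2 .
\]
Unbiasedness and Cauchy--Schwarz give
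\begin{equation}\label{eq:cs}
\E\sum_{i\in I}X_{\kappa_i}=\E\sum_{i\in I}\sum_k\mu_i(k)\hX_k\le\sqrt{c(I)F(I)} .
\end{equation}
For $0\le f\le B$ we have
\[
f\ln f-f+1\ge(\ln B-1)\frac{f^2}{B}-e^2f\,\frac{\ln B}{B}.
\]
For $f\ge e^2$ this holds because $(\ln f-1)/f$ is decreasing. For $f<e^2$ the left
side is nonnegative and the right side is not positive. Average this inequality
over $k$ with $f=B\mu_i(k)$. It shows that the relative entropy of $\mu_i$ from the
uniform distribution is at least $(\ln B-1)\|\mu_i\|_2^2-e^2(\ln B)/B$. The
$\kappa_i$ are independent, so
\begin{equation}\label{eq:name}
I(\kappa;\text{state})\ge(\ln B-1)\,c([n])-O(m).
\end{equation}

On the first stream, sampling with probabilities $m\xi_i/\sum_j\xi_j\le1$ is
feasible. Competitiveness therefore gives
\[
F([n])\le\frac{\E(\sum_i\xi_i)^2}{m}=\frac{(3n/2)^2}{m}\Big(1+\frac1{9n}\Big).
\]
By \eqref{eq:cs}, the first state has $c([n])\ge m-1$.

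Now let $\nu$ be the mean squared error per block of $J$ at the end of the second
stream:
\[
\nu=\frac1\ell\,\E\sum_{i\in J}\ \sum_{k\in\text{block }i}(\hX_k-X_k)^2 .
\]

\emph{(ii) The case $\nu\le1$.} Given $\kappa$ and the first state, we can estimate
$\xi_i$ as follows. Draw $J$ conditioned on $i\in J$, simulate the rest of the
second stream, and output $\hX_{\kappa_i}-12K$. This estimate is unbiased, and its
mean squared errors $\nu_i$ have average at most $\nu$. It has covariance $1/4$ with
$\xi_i$ and variance $1/4+\nu_i$. By Cauchy--Schwarz, the posterior mean of $\xi_i$
given $\kappa$ and the state has variance at least $1/(4+16\nu_i)$. Pinsker's
inequality, the independence of the $\xi_i$, and convexity now give
\[
I(\xi;\text{state}\mid\kappa)\ge\sum_i\frac1{2+8\nu_i}\ge\frac n{10}.
\]
Adding \eqref{eq:name} by the chain rule,
\[
S\ln2\ge(m-1)(\ln B-1)+Km/10-O(m).
\]

\emph{(iii) The case $\nu>1$.} On the second stream, an offline sample can keep the
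$\ell$ keys in $J$ with certainty, and sample $m-\ell$ of the other $n'=n-\ell$ keys
in proportion to $\xi_i$. Competitiveness gives $F([n]\setminus J)\le Q-\ell\nu$,
where
\[
Q=\frac{(3n'/2)^2}{m-\ell}\Big(1+\frac1{9n'}\Big)\le\frac92K^2m .
\]
So by \eqref{eq:cs},
\[
c([n]\setminus J)\ge(m-\ell-1)\Big(1+\frac{\ell\nu}{Q}\Big)
\ge m-\ell-1+\frac{\ell\nu}{10K^2}.
\]
The keys in $J$ have mean weight $\bar x=12K+3/2$, and
$F(J)=\ell(\bar x^2+1/4+\nu)$. Hence
\[
c(J)\ge\frac{\ell\bar x^2}{\bar x^2+1/4+\nu}\ge\ell-\frac{\ell\nu}{100K^2}.
\]
Together these give $c([n])\ge m-1+m/(25K^2)$, and \eqref{eq:name} yields
\[
S\ln2\ge\Big(m-1+\frac m{25K^2}\Big)(\ln B-1)-O(m).
\]
In both cases $S\ge mw+\Omega(mw^{1/3})-O(m\log w)$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reservoir}]
Increasing $M$ by one if necessary, we may assume that it is even, and show that
$M\ge18m/17$. We may also assume $m>M/2$.

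Present $3M/2$ distinct keys once each. Their total variance is at least
$\OPT_M=3M/4>0$, so $m<3M/2$. The $M/2$ keys of largest variance contribute at
least $M/4$. Present each of these keys $t$ more times. They still contribute at
least $M/4$, while
\[
\OPT_m\le\frac{M^2}{m-M/2}-M\qquad\text{for every }t .
\]
As $t\to\infty$, Chebyshev's inequality shows that each of these keys is reported
with probability tending to one. The other $M$ keys then have at most $M/2+o(1)$
nonzero estimates on average, and so contribute at least $M-o(1)$. Hence
$5M/4\le M^2/(m-M/2)-M$, which is $m\le17M/18$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K=\lceil b^{1/3}\rceil$. For large $b$ we have $K\ge C$ and $m\ge b^3\ge K^8$.
By Theorems~\ref{thm:unbiased} and \ref{thm:variance}, \pna\ is $m$-competitive.
Since $\log U\le b+\log m$, the bound of Theorem~\ref{thm:space} is
$mb+O(mb^{1/3})$. It fails with probability less than $1/m$, because
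$m/K^2\ge m^{3/4}$ and $\log N\le m^{1/3}+\log m$.

If a stream has exactly $m$ distinct keys, then $\OPT_m=0$, so the state and tape
determine $X$. There are $\binom Um\binom Nm\ge2^{mb}$ such vectors $X$. Choose one
uniformly and apply \eqref{eq:info} to get $S\ge mb(1-1/m)-2$. This proves (i).

In the range of (ii), $N\ge mw$, so Theorem~\ref{thm:lower} gives
$S-mb\ge\Omega(mw^{1/3})-mv$. For small enough $c$ this is $\Omega(mb^{1/3})$.
\end{proof}

\end{document}
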